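\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Attributing Hacks with Few Knots:\\ A Sublinear Representer Theorem with Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu et al.\ attribute hacks to the features of websites by fitting an additive hazard model to interval-censored data under a total variation penalty. Their representer theorem gives a piecewise constant solution that may jump at every observed time. Later representer theorems still allow a number of knots linear in the sample size $n$, and we show that some data sets need that many. Our main result is that random subsampling removes this worst case. Keep each site of an arbitrary data set independently with a fixed probability. With overwhelming probability, and for any penalty, the exact solution has at most $d^{2/3}n^{1/3+o(1)}$ knots in the standard model and $d^{4/5}n^{1/5+o(1)}$ knots in the monotone model, where $d$ is the number of features. These are the rates for sparse static features, censoring intervals of length bounded below, and polynomial precision. The general bound applies to every data set and assumes no statistical model. Both rates are optimal up to the factor $n^{o(1)}$.
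\end{abstract}

\tableofcontents

\section{Introduction}

A blacklist reveals that a site was compromised between two visits. It does not reveal when this happened or which software let the attacker in. Liu et al.~\cite{liu} estimate this information by giving each feature its own hazard curve and fitting all curves jointly. A jump, or \emph{knot}, of a fitted curve is read as the start or the end of an attack campaign.

Such a reading is useful only if there are few knots. The main theorem of \cite{liu} says \emph{where} knots may be placed, namely at censoring times and at changes of the features. It does not say \emph{how many} of these places are used. With $n$ sites and $d$ features it permits on the order of $dn$ knots.

In this paper we determine how many are used, up to a factor $n^{o(1)}$. The data may be chosen by an adversary. The only randomness is one coin flip per site, as in an ordinary split into training and test data. For a fixed set of features, the exact optimizer then has about $n^{1/3}$ knots at most, and about $n^{1/5}$ at most when the curves are monotone (Theorem~\ref{thm:main}). The exponents of $n$ and of $d$ are optimal, and the coin flips cannot be dropped (Theorem~\ref{thm:lower}).

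\paragraph{Related work.}
The theorem of \cite{liu} builds on the spline theory of Mammen and van de Geer \cite{mvdg}. The strongest general representer theorems for convex penalties \cite{ufw,boyer,bc}, which descend from Fisher and Jerome \cite{fj}, bound the number of atoms by the number of linear measurements. Here that number is one more than the number of hacked sites, so they give $O(n)$ knots. Debarre et al.~\cite{debarre} find the sparsest solution of a related regression problem, and their worst case is also linear. We know of no sublinear bound for the estimator of \cite{liu}.

Sublinear counts are known for other estimators under a statistical model. The Grenander estimator has on the order of $n^{1/3}$ jumps \cite{groeneboom}, which is proved from its explicit formula. In regression with Gaussian noise, Stein's identity relates the expected number of knots to the degrees of freedom \cite{mw,tibs}. Polyanskiy and Wu \cite{pw} showed that the nonparametric maximum likelihood estimator of a Gaussian mixture has $O(\log n)$ atoms, and Han, Shen and Wu \cite{hsw} treat all dimensions. Jiang \cite{jiang} obtains sparse Gaussian mixtures from a randomly reweighted likelihood, which is the closest in spirit to our use of subsampling.

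Our estimator has no explicit formula, its curves are coupled, and our randomness is discrete, so we need a different argument. The idea that a random perturbation of a worst-case input limits combinatorial complexity comes from smoothed analysis \cite{st}. We credit the individual tools where they appear.

\section{Background}

We recall the model of \cite{liu} and its reduction to step functions, and then state the two inequalities that we borrow.

\subsection{Additive Hazard Regression}

Time runs over $[0,1]$. Site $i\in\{1,\dots,n\}$ has features $x_{ij}:[0,1]\to[0,1]$, $j=0,\dots,d$. These are step functions, and $x_{i0}\equiv1$. The site was last seen clean at time $L_i$. If it is \emph{hacked}, it was found compromised at a time $R_i>L_i$. Otherwise it is right censored and we put $R_i=L_i$. For curves $w=(w_0,\dots,w_d)$ let
\[
\lambda_i(t)=\sum_{j=0}^d x_{ij}(t)w_j(t),\qquad \mu_i(w)=\int_{L_i}^{R_i}\lambda_i .
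\]
The negative log-likelihood of the site is
\[
\ell_i(w)=\int_0^{L_i}\lambda_i+\phi(\mu_i(w)),\qquad \phi(u)=-\log(1-e^{-u}),
\]
where the second term is present only for hacked sites. We write $\alpha(u)=-\phi'(u)=1/(e^u-1)$. Given a set $S$ of sites and penalties $\gamma_j\ge0$, the estimator solves
\begin{equation}\label{eq:P}
\operatorname*{minimize}_{w_0,\dots,w_d\ge0}\quad \sum_{i\in S}\ell_i(w)+\sum_{j=0}^d\gamma_j\TV(w_j)
\end{equation}
over functions of bounded variation. This is the \emph{standard model}. In the \emph{monotone model} each $w_j$ must also be nondecreasing. Since the $\gamma_j$ may differ, the normalization of time and features loses no generality.

The infimum in \eqref{eq:P} need not be attained, as a single hacked site with $L_i=0$ shows. Our upper bounds describe the solutions whenever there are any.

\subsection{Step Function Solutions}

For $z>0$ put
\[
g_{ij}^{z}=x_{ij}\one_{(0,L_i]}-z\,x_{ij}\one_{(L_i,R_i]} .
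\]
The jump of $g_{ij}^z$ at $t\in(0,1)$ has the form
\begin{equation}\label{eq:jump}
\xi'+\xi''z,\qquad |\xi'|,|\xi''|\le1,\quad \xi'\xi''\ge0 .
\end{equation}
Indeed, the two terms can both be nonzero only at $t=L_i$, where both are negative. If the jump is nonzero, we call $(i,j,t)$ a \emph{mark} of site $i$, or a $j$-mark. This does not depend on $z$. Let $\cT_j(S)$ be the set of times of the $j$-marks of sites in $S$. Each of them is a censoring time or a change of a feature.

\begin{definition}[Reduced solution]
A solution $w$ of \eqref{eq:P} is \emph{reduced} if, for every $j$,
\[
w_j(t)=c_0^{(j)}+\sum_{\tau\in\cT_j(S)}c_\tau^{(j)}\one\{t\ge\tau\}.
\]
The \emph{knots} of $w_j$ are the $\tau\in\cT_j(S)$ with $c^{(j)}_\tau\ne0$. We write $K(w)$ for the total number of knots of $w_0,\dots,w_d$.
\end{definition}

In these terms the representer theorem of \cite{liu} reads as follows. We include a short proof because we use a separate grid for each feature.

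\begin{lemma}[Liu et al.]\label{lem:liu}
If \eqref{eq:P} has a solution, then it has a reduced solution.
\end{lemma}
\begin{proof}
Replace $w_j$ by its mean on each interval between consecutive points of $\cT_j(S)\cup\{0,1\}$. The constraints are preserved. So is the loss, since $x_{ij}\one_{(0,L_i]}$ and $x_{ij}\one_{(L_i,R_i]}$ are constant on these intervals for $i\in S$. If $t_k$ is uniform on the $k$th interval, the new total variation is $\sum_k|\EE[w_j(t_{k+1})-w_j(t_k)]|\le\TV(w_j)$.
\end{proof}

\subsection{Two Probability Inequalities}

Let $\mathrm{conc}(X,l)=\sup_y\PP(y\le X\le y+l)$. The Kolmogorov--Rogozin inequality \cite{rogozin} states that, for independent $X_k$ and $0<l_k\le l$,
\[
\mathrm{conc}\Big(\sum_kX_k,\,l\Big)\le Cl\Big(\sum_kl_k^2\big(1-\mathrm{conc}(X_k,l_k)\big)\Big)^{-1/2},
\]
with $C$ absolute. Let the $\zeta_k$ be independent Bernoulli$(p)$ variables, $0<p<1$, and let the $a_k$ be real. Discard the zero $a_k$ and take $l=2\Delta$ and $l_k=\min(|a_k|,\Delta)/2$. This gives
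\begin{equation}\label{eq:KR}
\sup_y\PP\Big(\Big|\sum_k\zeta_ka_k-y\Big|\le\Delta\Big)\le C_p\Big(\sum_k\min(1,a_k^2/\Delta^2)\Big)^{-1/2}.
\end{equation}

Next, let $f_v\ge0$ be finitely many functions of independent random variables, with each variable entering at most $k$ of the functions. Finner's inequality \cite{finner} states that
\begin{equation}\label{eq:finner}
\EE\prod_vf_v\le\prod_v(\EE f_v^k)^{1/k}.
\end{equation}
We use it to obtain a tail bound for a read-$k$ family in the sense of \cite{glss}.

\section{Counting Knots}

\subsection{Parameters of a data set}

The \emph{visit times} of site $i$ are $L_i$, $R_i$, and the times before $R_i$ at which one of its features changes. The site is \emph{static} if there is no such change. Our bound involves three quantities, which are defined for every data set.

\paragraph{Sparsity.} Let $s$ be the least integer such that each site has at most $s$ marks and at most $s$ features that are not identically zero. A static site has at most two marks for each nonzero feature.

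\paragraph{Precision.} Let $Q\ge\max(n,2)$ be the least integer with two properties. Distinct numbers among $0$, $1$ and all visit times differ by at least $1/Q$. Every nonzero value or jump of a feature has size at least $1/Q$.

\paragraph{Exceptional sites.} Choose any integer $J\ge1$ and put $D=(d+1)J$. A site is \emph{spaced} if its own distinct visit times are at least $1/J$ apart. This does not restrict the visit times of different sites. Given a solution $w$, site $i$ is \emph{exceptional} if
\begin{itemize}
\item it is not spaced, or
\item it belongs to $S$, is not static, and has $\mu_i(w)>\log Q$.
\end{itemize}
Let $Z(w)$ be the number of exceptional sites.

\subsection{Sparse variational characterization}

Let $\underline\mu(w)$ be the minimum of $1$ and the numbers $\mu_i(w)$ over hacked $i\in S$. Define the \emph{roughness} of a solution by
\[
\Theta(w)=\frac{s}{\underline\mu(w)}\sum_j\TV(w_j)\quad\text{in the standard model},\qquad \Theta(w)=0\quad\text{in the monotone model}.
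\]

\begin{theorem}[Sparse Representer Theorem]\label{thm:main}
For all $\varepsilon>0$ and $0<p<1$ there is a constant $C=C(\varepsilon,p)$ with the following property. Fix any data set, any penalties $\gamma_j\ge0$, any $J\ge1$, and either model. Let $S$ contain each site independently with probability $p$. Then, with probability at least $1-\exp(-n^{1/5})$, every reduced solution $w$ of \eqref{eq:P} satisfies both
\begin{align}
K(w)&\le CQ^\varepsilon s\,\big(D^{2/3}n^{1/3}+Z(w)\big),\label{eq:third}\\
K(w)&\le CQ^\varepsilon s\,\big(D^{2/5}(D+\Theta(w))^{2/5}n^{1/5}+Z(w)\big).\label{eq:fifth}
\end{align}
In particular, in the monotone model $K(w)\le CQ^\varepsilon s\,(D^{4/5}n^{1/5}+Z(w))$.
\end{theorem}

Section~\ref{sec:method} states the three ingredients of the proof, and the appendix gives the details.

Suppose that the sites are static, that $s$ is bounded, that the hacked intervals have length bounded below, and that $Q\le n^{O(1)}$. Then $Z=0$ for a constant $J$. Together with Lemma~\ref{lem:liu}, the theorem gives an exact solution in the dictionary of \cite{liu} with
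\[
d^{2/3}n^{1/3+o(1)}\ \text{knots (standard)},\qquad d^{4/5}n^{1/5+o(1)}\ \text{knots (monotone)}.
\]
By \eqref{eq:fifth}, the second rate also holds in the standard model whenever the fit has roughness $O(d)$. If the sites are themselves a random sample, no subsampling is needed.

\begin{corollary}[Independent sites]
Let the sites be i.i.d.\ and static, with features in a finite set. Suppose that $R-L$ is either $0$ or at least $\delta>0$, and that the laws of $L$ and $R$ have bounded densities apart from finitely many atoms. Fix $\varepsilon>0$ and any deterministic penalties, which may depend on $n$. With probability $1-O(n^{-2})$, every reduced solution for the full sample has $O(n^{1/3+\varepsilon})$ knots in the standard model and $O(n^{1/5+\varepsilon})$ knots in the monotone model.
\end{corollary}
\begin{proof}
Draw $2n$ sites. A union bound over pairs of times shows that $Q\le n^4$ with probability $1-O(n^{-2})$. Apply Theorem~\ref{thm:main} conditionally on these sites, with $p=1/2$, $J=\lceil1/\delta\rceil$, and $\varepsilon/4$ in place of $\varepsilon$. The event $|S|=n$ is independent of the sites and has probability at least $1/(2n+1)$. Given this event, the selected sites form an i.i.d.\ sample of size $n$, and the bounds of the theorem fail with probability at most $(2n+1)\exp(-n^{1/5})$.
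\end{proof}

The corollary does not require the additive hazard model to be correct, or the visits to be independent of the hacks.

\begin{remark}[Time-varying features]
A standard at-risk condition rules out exceptional sites of the second kind. Put $Y_j=\sum_{i\in S}x_{ij}\one_{(0,L_i]}$. Comparing $w$ with $(1-\theta)w$ as $\theta\downarrow0$, and using $u\alpha(u)\le1$, gives $\sum_j\int Y_jw_j\le n$. So if every $Y_j$ is at least $n/\log Q$ on $(0,1)$, then $\mu_i(w)\le\sum_j\int w_j\le\log Q$ for all $i$.
\end{remark}

\begin{remark}[Tuning]
The failure probability permits a union bound over polynomially many values of $J$ and of the penalties. The theorem therefore also covers penalties chosen from such a grid by cross-validation.
\end{remark}

\subsection{Ingredients of the proof}\label{sec:method}

Let $w$ be a reduced solution. Put $\alpha_i=\alpha(\mu_i(w))$ for hacked $i\in S$, and $\alpha_i=1$ for the other sites. The \emph{score} of feature $j$ is
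\[
G_j=\sum_{i\in S}g_{ij}^{\alpha_i}.
\]
Adding $\theta f$ to $w_j$, with $f$ bounded, changes the loss by $\theta\int G_jf+o(\theta)$. For a mark of a site in $S$ we write $\xi=\xi'+\xi''\alpha_i$ for its contribution to the jump of $G_j$.

\paragraph{Knots impose equations on the score.}
Let $\bar G(a,b)$ be the mean of a bounded function $G$ on $[a,b]$. For a fixed feature $j$, a \emph{probe} on a nondegenerate interval $U$ is one of the functionals
\[
\inf_{\substack{a,b\in U\\ a<b}}\Big\{\bar G(a,b)+\frac{2\gamma_j}{b-a}\Big\},\qquad
\inf_{a\in U'}\sup_{b\in U''}\bar G(a,b),\qquad
\sup_{a\in U'}\inf_{b\in U''}\bar G(a,b),
\]
where $U$ is split into a nonempty left part $U'$ and a nonempty right part $U''$. They resemble the min--max formulas for isotonic regression and total variation denoising \cite{chatterjee}. Each probe $\sigma$ is finite, is monotone in $G$, depends only on $G$ almost everywhere on $U$, and satisfies
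\begin{equation}\label{eq:shift}
\sigma(G+c)=\sigma(G)+c\qquad\text{for constants }c.
\end{equation}

\begin{lemma}[Optimality conditions]\label{lem:opt}
Let $w$ be a reduced solution and fix $j$.
\begin{enumerate}
\item[(i)] Every $\alpha_i$ is at most $Q^2$, and $\underline\mu(w)\ge Q^{-3}$.
\item[(ii)] Let an interval $U\subset(0,1)$ be partitioned into finitely many intervals, with singletons allowed. If three of them contain a knot of $w_j$, then $\sigma(G_j)=0$ for some probe $\sigma$ on $U$ whose split, if it has one, respects the partition.
\item[(iii)] If an open interval contains exactly $k$ marks $(i,j,t)$ with $i\in S$ and $\xi<0$, then it contains at most $3k+2$ knots of $w_j$.
\end{enumerate}
\end{lemma}

\paragraph{A random walk satisfies few of these equations.}
If the $\alpha_i$ were fixed in advance, the score would be a random walk on short intervals. They in fact depend on all of $S$, so we replace them by fixed approximations. Call $z\in(0,2Q^2]^n$ an \emph{$\eta$-surrogate} of $w$ if
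\[
|\alpha_i-z_i|\le\eta z_i+Q^{-5}\qquad\text{for all spaced hacked }i\in S.
\]
Over $m$ marks of comparable size, the approximation error is of order $\eta m$ and the walk fluctuates by $\sqrt m$. This suggests one knot per $\eta^{-2}$ marks. The next result proves this for marks of arbitrary sizes and positions.

\begin{proposition}[One surrogate]\label{prop:one}
In the setting of Theorem~\ref{thm:main}, let $Q\ge Q_0(\varepsilon,p)$. Fix $z\in(0,2Q^2]^n$, $\eta\in[1/Q,1]$ and $u\ge0$. With probability at least $1-e^{-u}$, every reduced solution $w$ that has $z$ as an $\eta$-surrogate satisfies
\[
K(w)\le C(\varepsilon,p)\,Q^\varepsilon s\,\big(D+n\eta^2+u+Z(w)\big).
\]
\end{proposition}

\paragraph{Few surrogates are needed.}
The last ingredient is a relative-error version of classical adaptive piecewise polynomial approximation \cite{bs}.

\begin{lemma}[Few surrogates]\label{lem:net}
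Let $Q$ exceed an absolute constant, and let $D\le n$, $\eta\in[1/Q,1]$ and $D\le A\le D/\eta$. There is a set $\cN$, not depending on $S$, with
\[
\log|\cN|\le C\sqrt{DA/\eta}\,\log^3Q,
\]
that contains an $\eta$-surrogate of every reduced solution with $D+\Theta(w)\le A$. If $A=D/\eta$, it contains an $\eta$-surrogate of every reduced solution.
\end{lemma}

Theorem~\ref{thm:main} follows by balancing $n\eta^2$ against $\log|\cN|$.

\section{Synthetic Lower Bounds}

Explicit data sets show that Theorem~\ref{thm:main} needs its randomness and has the right exponents. As in \cite{liu}, every site that is not hacked is censored at the end of the study.

\begin{theorem}[Sharpness]\label{thm:lower}
Let all $\gamma_j$ be $0$ and let $J=4$. There are data sets with $s\le2$, $Q\le2n$ and $Z=0$ that have the following properties.
\begin{enumerate}
\item[(i)] For every even $n\ge6$ there is one with $d=1$ such that, when $S$ is the full data set, \eqref{eq:P} is solvable in both models and every step function solution has at least $n/4-1$ knots.
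\item[(ii)] Fix $p$. For all integers $d\ge1$ and $k\ge3$ there is one with $n\asymp dk^5\log(dk)$ such that, with probability at least $1-1/(dk)$, the monotone problem is solvable and every step function solution has at least $dk/4$ knots. The same holds for the standard problem with $n\asymp dk^3\log(dk)$.
\end{enumerate}
\end{theorem}

The counts in (ii) are of order $d^{4/5}(n/\log n)^{1/5}$ and $d^{2/3}(n/\log n)^{1/3}$ respectively.

\section{Conclusion}

The representer theorem of Liu et al.\ supplies a finite dictionary of step functions. We have shown that, after a random split of the data, the exact solution uses only a polynomially small fraction of it, and we have found the optimal exponents in both the number of sites and the number of features. The result is asymptotic: its constant is large, and it is informative only when $D$ and $Z$ are much smaller than $n$. We do not know whether $Q^\varepsilon$ can be replaced by a power of $\log Q$. We have not treated the nonconvex logarithmic penalty of \cite{liu}.

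\begin{thebibliography}{99}
\bibitem{bs} M.~Sh.~Birman and M.~Z.~Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2, 1967.
\bibitem{boyer} C.~Boyer, A.~Chambolle, Y.~De Castro, V.~Duval, F.~de Gournay and P.~Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{bc} K.~Bredies and M.~Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations} 59, 2020.
\bibitem{chatterjee} S.~Chatterjee. Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.
\bibitem{debarre} T.~Debarre, Q.~Denoyelle, M.~Unser and J.~Fageot. Sparsest piecewise-linear regression of one-dimensional data. \emph{J. Comput. Appl. Math.} 406, 2022.
\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
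\bibitem{fj} S.~D.~Fisher and J.~W.~Jerome. Spline solutions to $L^1$ extremal problems in one and several variables. \emph{J. Approx. Theory} 13, 1975.
\bibitem{glss} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{groeneboom} P.~Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. \emph{Electron. J. Probab.} 16, 2011.
\bibitem{hsw} Y.~Han, Y.~Shen and Y.~Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
\bibitem{jiang} H.~Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.
\bibitem{liu} Z.~Liu, A.~Smola, K.~Soska, Y.-X.~Wang, Q.~Zheng and J.~Zhou. Attributing hacks. arXiv:1611.03021.
\bibitem{mvdg} E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.} 25, 1997.
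\bibitem{mw} M.~Meyer and M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 2000.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\bibitem{rogozin} B.~A.~Rogozin. On the increase of dispersion of sums of independent random variables. \emph{Theory Probab. Appl.} 6, 1961.
\bibitem{st} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{tibs} R.~J.~Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. \emph{Ann. Statist.} 42, 2014.
\bibitem{ufw} M.~Unser, J.~Fageot and J.~P.~Ward. Splines are universal solutions of linear inverse problems with generalized TV regularization. \emph{SIAM Rev.} 59, 2017.
\end{thebibliography}

\appendix
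\section{Proofs of technical results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A reduced solution has at most $sn$ knots. We may therefore assume that $D\le n$, and that $Q$ exceeds any given constant depending on $\varepsilon$ and $p$.

Put $A_*=D^{2/3}n^{1/3}\le n$. Let $A$ range over $A_*$ and the integers in $[D,A_*]$, and set $\eta=(DA)^{1/5}n^{-2/5}$. Then $1/Q\le\eta\le1$. Also $A\le D/\eta$, with equality at $A=A_*$, and
\[
D\le n\eta^2=\sqrt{DA/\eta}=(DA)^{2/5}n^{1/5}.
\]
Take $\cN$ from Lemma~\ref{lem:net}. Apply Proposition~\ref{prop:one} to each $z\in\cN$, with $\varepsilon/2$ in place of $\varepsilon$ and with
\[
u=\log|\cN|+\log(n+1)+n^{1/5}.
\]
By a union bound over $A$ and $z$, with probability at least $1-\exp(-n^{1/5})$ we have
\[
K(w)\le CQ^\varepsilon s\,\big((DA)^{2/5}n^{1/5}+Z(w)\big)
\]
for every such $A$ and every reduced solution with a surrogate in the corresponding set $\cN$. The choice $A=A_*$ covers all reduced solutions and gives \eqref{eq:third}. The choice $A=\min\{\lceil D+\Theta(w)\rceil,A_*\}$ gives \eqref{eq:fifth}.
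\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The objective is finite at $w$, so $\mu_i(w)>0$ for every hacked $i\in S$.

(i) Adding a positive constant to $w_0$ is feasible and does not change the penalty. Hence $\int G_0\ge0$, which means that $\sum_{i\in S}\alpha_i(R_i-L_i)\le\sum_{i\in S}L_i\le n$. For hacked $i\in S$ this gives $\alpha_i\le nQ\le Q^2$, and so $\mu_i(w)\ge\log(1+Q^{-2})\ge Q^{-3}$.

For the other two parts write $G=G_j$. Let $\tau$ be a knot of $w_j$ and let $0<a<\tau<b<1$. We claim that
\begin{align}
\tau\text{ upward}:&\quad \bar G(a,\tau)\ge0,\quad\text{and}\quad\bar G(\tau,b)\le0\ \text{ if }w_j>0\text{ on }[\tau,b);\label{eq:up}\\
\tau\text{ downward}:&\quad \bar G(\tau,b)\ge0,\quad\text{and}\quad\bar G(a,\tau)\le0\ \text{ if }w_j>0\text{ on }[a,\tau).\label{eq:down}
\end{align}
To see this, perturb $w_j$ by $\theta\one_{[a,\tau)}$, $-\theta\one_{[\tau,b)}$, $\theta\one_{[\tau,b)}$ and $-\theta\one_{[a,\tau)}$ respectively. For small $\theta>0$, each perturbation moves part of the jump at $\tau$ to $a$ or to $b$. It is feasible and does not increase the total variation, so it cannot decrease the loss. In the monotone model only \eqref{eq:up} arises.

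(ii) Suppose first that $U$ contains an upward knot $\tau$ and a later downward knot $\tau'$. We may take them to be consecutive, and we are in the standard model. Subtracting $\theta\one_{[\tau,\tau')}$ is feasible and lowers the total variation by $2\theta$, so $\int_\tau^{\tau'}G+2\gamma_j\le0$. Adding $\theta\one_{[a,b)}$ raises it by at most $2\theta$, so $\int_a^bG+2\gamma_j\ge0$ for all $a<b$ in $U$. Hence the first probe vanishes.

Now suppose that there is no such pair. Two knots $\tau<\tau'$ in different parts of the partition have the same direction. Split $U$ between these parts, so that $\tau\in U'$ and $\tau'\in U''$.

If both knots are upward, then $w_j>0$ on $U\cap[\tau,1)$. By \eqref{eq:up}, $\bar G(\tau,b)\le0\le\bar G(a,\tau')$ for all $a\in U'$ and $b\in U''$. Hence the second probe vanishes.

If both are downward, then $w_j>0$ on $U\cap(0,\tau')$. By \eqref{eq:down}, $\bar G(a,\tau')\le0\le\bar G(\tau,b)$ for all $a\in U'$ and $b\in U''$. Hence the third probe vanishes.

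(iii) Letting $a$ and $b$ tend to $\tau$ in \eqref{eq:up} and \eqref{eq:down} shows that $0$ lies between $G(\tau-)$ and $G(\tau+)$ at every knot. Remove the times of the $k$ negative marks. On each of the at most $k+1$ remaining intervals, $G$ is nondecreasing. It also increases strictly at every knot there, because $w$ is reduced. Three knots $\tau_1<\tau_2<\tau_3$ in one such interval would give
\[
0\le G(\tau_1+)\le G(\tau_2-)<G(\tau_2+)\le G(\tau_3-)\le0,
\]
which is impossible. So there are at most $k+2(k+1)$ knots.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\zeta_i=\one\{i\in S\}$ and $\tilde G_j=\sum_i\zeta_ig_{ij}^{z_i}$. Give every mark in the data set the deterministic size $\tilde\xi=\xi'+\xi''z_i$. Then $|\tilde\xi|\le Q^3$. Put
\[
H=\lceil35/\varepsilon\rceil,\qquad q=H^2+4,\qquad B=\lceil Q^{1/H^2}\rceil,\qquad \Gamma=Q^{6/H},
\]
\[
M=2B^{11},\qquad m=\Big\lceil\frac1{16B^{12}\Gamma^2\eta^2}\Big\rceil,\qquad \beta_h=Q^3\Gamma^{-h}\quad(0\le h\le H).
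\]
Thus $\beta_0=Q^3$ and $\beta_H=Q^{-3}$.

\medskip\noindent\emph{Step 1: a deterministic forest of intervals.}
To \emph{cut} an open interval at finitely many points means to partition it into those singletons and the open intervals between them. For each $j$, cut $(0,1)$ at
\begin{itemize}
\item the multiples of $1/J$,
\item the times of the $j$-marks of sites that are not spaced, and
\item the time of every $m$th $j$-mark, in chronological order with ties broken arbitrarily.
\end{itemize}
The resulting sets are the \emph{roots} for feature $j$. Their total number over all $j$ satisfies
\begin{equation}\label{eq:roots}
N_0\le2\big(D+sZ(w)+sn/m\big)
\end{equation}
for every solution $w$. The marks and knots of a node will always mean those of its own feature. An open root has length at most $1/J$ and contains at most $m-1$ marks. These marks belong to \emph{distinct spaced sites}, so there are also at most $n\le Q$ of them.

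Singletons are leaves. Each open node has a level $h$, and all its marks satisfy $|\tilde\xi|\le\beta_h$. Open roots have level $0$, and nodes of level $H$ are leaves. In a node $I$ of level $h<H$, give each mark the mass $\min(|\tilde\xi|/\beta_{h+1},1)$, and let $\omega$ be the total mass of $I$. Each mark then satisfies
\begin{equation}\label{eq:mass}
\beta_{h+1}\cdot\text{mass}\le|\tilde\xi|\le\beta_h\cdot\text{mass}.
\end{equation}
The children of $I$ are defined as follows.
\begin{itemize}
\item If $\omega\le M$, call $I$ \emph{sparse}. Cut it at the marks with $|\tilde\xi|>\beta_{h+1}$, if there are any, and give the open children level $h+1$. There are at most $2M+1$ children.
\item If $\omega>M$, call $I$ \emph{dense}. For $a=1,\dots,B-1$, cut it at the first time the cumulative mass reaches or exceeds $a\omega/B$. There are at most $2B-1$ children. The open children keep level $h$ and have mass at most $\omega/B$.
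\end{itemize}
Masses are at most $Q\le B^{H^2}$. So a path from a root has at most $H^2$ dense nodes at each level. In total it has at most $H^3$ dense nodes and at most $H$ sparse nodes.

A \emph{block} of a dense node is a union of at least four consecutive children. It contains two distinct cut points and everything between them, so its mass is at least $\omega/B$.

\medskip\noindent\emph{Step 2: bad nodes are rare.}
Let $I$ be a dense node of feature $j$ and level $h$, and put $\Delta=2\eta\beta_h\omega$. Call $I$ \emph{bad} if there are adjacent disjoint blocks $U_1<\dots<U_{2q+1}$, and probes $\sigma_1,\sigma_3,\dots,\sigma_{2q+1}$ on the odd blocks with any splits lying between children, such that
\begin{equation}\label{eq:bad}
|\sigma_{2k+1}(\tilde G_j)-\sigma_{2k-1}(\tilde G_j)|\le\Delta\qquad(k=1,\dots,q).
\end{equation}
By \eqref{eq:shift}, this event depends only on the $\zeta_i$ of the sites that have a mark in $I$.

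We claim that every block $U$ satisfies
\begin{equation}\label{eq:spread}
\sum_{\text{marks in }U}\min(1,\tilde\xi^2/\Delta^2)\ge B^{10}.
\end{equation}
If the marks with $|\tilde\xi|\ge\Delta$ carry at least half the mass of $U$, then there are at least $\omega/(2B)\ge B^{10}$ of them, and \eqref{eq:spread} holds. Otherwise, by \eqref{eq:mass}, the remaining marks have $\sum|\tilde\xi|\ge\beta_{h+1}\omega/(2B)$. There are at most $m-1$ of them. By the Cauchy--Schwarz inequality they contribute at least
\[
\frac{\beta_{h+1}^2\omega^2}{4B^2(m-1)\Delta^2}=\frac1{16B^2\Gamma^2\eta^2(m-1)}\ge B^{10}.
\]
This proves \eqref{eq:spread}.

Fix the blocks and the probes. A mark in $U_{2k}$ shifts $\tilde G_j$ on $U_{2k+1}$, relative to its values on $U_{2k-1}$, by the constant $\zeta_i\tilde\xi$. So by \eqref{eq:shift},
\[
\sigma_{2k+1}(\tilde G_j)-\sigma_{2k-1}(\tilde G_j)=\sum_{\text{marks in }U_{2k}}\zeta_i\tilde\xi+X_k,
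\]
where $X_k$ depends only on the $\zeta_i$ of the marks in $U_{2k-1}\cup U_{2k+1}$. Condition on the $\zeta_i$ of all marks in odd blocks. Since the marks of $I$ belong to distinct sites, the $q$ events in \eqref{eq:bad} become independent. By \eqref{eq:KR} and \eqref{eq:spread}, each has probability at most $C_pB^{-5}$.

There are at most $(2B)^{2q+2}$ choices of blocks, and at most $4B$ choices for each of the $q+1$ probes. Choose $Q_0$ so large that $B\ge16\max(1,C_p)$. Then
\[
\PP(I\text{ is bad})\le(16B^3)^{q+1}(C_pB^{-5})^q\le B^{4-q}\le1/Q.
\]

Let $N_1$ be the number of bad nodes over all features. Each mark lies in at most $H^3$ dense nodes, so each $\zeta_i$ affects at most $k_0=sH^3$ of them. Every dense node contains a mark, so there are at most $k_0n$ dense nodes. Apply \eqref{eq:finner} to the functions $\exp(\one\{I\text{ is bad}\}/k_0)$. This gives
\[
\EE e^{N_1/k_0}\le(1+2/Q)^n\le e^2.
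\]
By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:fewbad}
N_1\le sH^3(u+2).
\end{equation}
The rest of the proof is deterministic. Let $w$ be any reduced solution that has $z$ as an $\eta$-surrogate, and call a node \emph{occupied} if it contains a knot.

\medskip\noindent\emph{Step 3: a dense node that is not bad has few occupied children.}
By \eqref{eq:jump}, every mark of a spaced site in $S$ satisfies
\begin{equation}\label{eq:close}
|\xi-\tilde\xi|\le\eta|\tilde\xi|+Q^{-5}.
\end{equation}
Sum this over the marks of a dense node $I$ and use \eqref{eq:mass}. The oscillation of $\tilde G_j-G_j$ on $I$ is then at most $\eta\beta_h\omega+Q^{-4}$. This is at most $\Delta$, because $\eta\ge Q^{-1}$, $\beta_h\ge Q^{-3}$ and $\omega\ge1$. So there is a constant $c$ with $c\le\tilde G_j-G_j\le c+\Delta$ almost everywhere on $I$.

Suppose that $I$ has at least $r=4(2q+1)$ occupied children. Form $2q+1$ adjacent blocks, each with at least four occupied children. By Lemma~\ref{lem:opt}(ii), each odd block has a probe with $\sigma(G_j)=0$. Monotonicity and \eqref{eq:shift} give $\sigma(\tilde G_j)\in[c,c+\Delta]$ for all these probes. Hence \eqref{eq:bad} holds and $I$ is bad.

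\medskip\noindent\emph{Step 4: the count.}
Keep only the occupied nodes, and delete the edges from bad nodes to their children. This leaves at most $N_0+2BN_1$ trees. In these trees a dense node has at most $r$ children and a sparse node has at most $2M+1$. By induction, the number of leaves of a tree is at most the largest product of the numbers of children along a path. So the original forest has at most
\[
N_2=r^{H^3}(2M+1)^H(N_0+2BN_1)
\]
occupied leaves.

A singleton contains at most one knot. Consider an open leaf, and a mark in it with $i\in S$ and $\xi<0$. By \eqref{eq:close},
\[
|\xi|\le2Q^{-3}+Q^{-5}<Q^{-2}.
\]
A nonzero $\xi'$ or $\xi''$ has size at least $1/Q$. So $\xi'=0$, $\xi''<0$ and $\alpha_i<1/Q$. The first two facts mean that $x_{ij}$ increases at a time in $[L_i,R_i)$. The third gives $\mu_i(w)>\log Q$. Thus site $i$ is exceptional, and all the leaves together contain at most $sZ(w)$ such marks. Lemma~\ref{lem:opt}(iii) now gives
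\[
K(w)\le2N_2+3sZ(w).
\]
Finally, insert \eqref{eq:roots}, \eqref{eq:fewbad} and $1/m\le16B^{12}\Gamma^2\eta^2$. The proposition follows, since
\[
(2M+1)^HB^{12}\Gamma^2\le C(\varepsilon)\,Q^{11/H+12/H^2+12/H}\le C(\varepsilon)\,Q^\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Since $D\le n\le Q$, we have $J\le Q$ and $s\le(d+1)Q\le Q^2$. Let $w$ be a reduced solution for some set $S$. Put
\[
\kappa=\frac{\eta}{1000\log Q},\qquad \nu=\frac{\underline\mu(w)}{s},\qquad w_j'=\min(w_j,Q^3),\qquad v_j=w_j'+\nu .
\]
Then $\kappa\ge Q^{-2}$ for large $Q$, and $Q^{-5}\le v_j\le2Q^3$ by Lemma~\ref{lem:opt}(i). Set
\[
(\rho,\rho')=\begin{cases}(\kappa,\,1)&\text{if }A=D/\eta,\\[2pt] \big(\sqrt{\kappa D/A},\,\sqrt{\kappa A/D}\big)&\text{otherwise.}\end{cases}
\]
In both cases $\rho,\rho'\le1$ and $\rho\rho'=\kappa$.

\medskip\noindent\emph{Step 1: a partition for each feature.}
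Divide $[0,1]$ at the multiples of $1/J$. On each resulting interval $[e,e']$ let
\[
F(t)=\int_e^tv_j,\qquad F^*(t)=\int_t^{e'}v_j .
\]
Divide further wherever $F$ or $F^*$ equals $Q^{-8}(1+\rho)^k$ for an integer $k\ge0$. Over all $j$ this produces at most $CD\rho^{-1}\log Q$ pieces. Each piece $P$ satisfies
\begin{equation}\label{eq:piece}
\int_Pv_j\le\rho\min\{F(t),F^*(t)\}+Q^{-8}\qquad(t\in P),
\end{equation}
and this property is preserved under refinement.

If $A<D/\eta$, we assume that $D+\Theta(w)\le A$ and refine the partition. Going from left to right, start a new piece whenever the oscillation of $\log v_j$ would exceed $\log(1+\rho')$. This adds at most $2\,\TV(\log v_j)/\rho'$ pieces. In the standard model, $\sum_j\TV(\log v_j)\le\sum_j\TV(w_j)/\nu=\Theta(w)\le A$. In the monotone model this sum is at most $9(d+1)\log Q\le9A\log Q$.

In every case the total number of pieces is at most
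\[
N=C\sqrt{DA/\eta}\,\log^2Q .
\]
Since $\sqrt{DA/\eta}\le D/\eta\le Q^2$, we have $N\le Q^3$ for large $Q$.

\medskip\noindent\emph{Step 2: averaging and rounding.}
Let $\bar v_j$ equal the mean of $v_j$ on each piece. For every subinterval $P'$ of a piece $P$,
\begin{equation}\label{eq:avg}
\Big|\int_{P'}(\bar v_j-v_j)\Big|\le\rho'\int_Pv_j .
\end{equation}
If $A=D/\eta$, this holds because $\int_{P'}\bar v_j$ and $\int_{P'}v_j$ both lie in $[0,\int_Pv_j]$. Otherwise it holds because $|\bar v_j-v_j|\le\rho'v_j$ on $P$.

Let $b-a\ge1/J$. Only the pieces that have $a$ or $b$ in their interior contribute to $\int_a^b(\bar v_j-v_j)$. For these pieces we have $F^*(a)\le\int_a^bv_j$ and $F(b)\le\int_a^bv_j$ respectively. So \eqref{eq:piece} and \eqref{eq:avg} give
\[
\Big|\int_a^b(\bar v_j-v_j)\Big|\le2\kappa\int_a^bv_j+2Q^{-8}.
\]
The step function $\bar v_j-\nu$ takes values in $[0,Q^3]$. Round its values and its breakpoints down to multiples of $Q^{-15}$, and call the result $\tilde w_j$. The change in $L^1$ is at most $(NQ^3+1)Q^{-15}\le Q^{-8}$. Also $\kappa\int_a^bv_j\ge Q^{-2}Q^{-5}Q^{-1}=Q^{-8}$. Hence
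\begin{equation}\label{eq:rel}
\Big|\int_a^b(\tilde w_j-w_j')\Big|\le5\kappa\int_a^b(w_j'+\nu)\qquad\text{whenever }b-a\ge1/J .
\end{equation}

Consider all tuples $\tilde w$ of step functions that have at most $N$ pieces in total, take values in $[0,Q^3]$, and have values and breakpoints in $Q^{-15}\mathbb Z$. There are at most $Q^{CN}$ of them. Let $\cN$ consist of the corresponding vectors
\[
z_i=\min\{\alpha(\mu_i(\tilde w)),\,2Q^2\},
\]
where $\alpha(0)=\infty$. This set has the required size and does not depend on $S$.

\medskip\noindent\emph{Step 3: the vector $z$ is a surrogate.}
Let $i\in S$ be hacked and spaced. Write $\mu$, $\mu'$ and $\tilde\mu$ for the values of $\mu_i$ at $w$, $w'$ and $\tilde w$. If $\mu'\ne\mu$, then some $w_j'$ equals $Q^3$ on a subinterval of $(L_i,R_i)$ of length at least $1/Q$ on which $x_{ij}\ge1/Q$. So either $\mu'=\mu$ or $\mu\ge\mu'\ge Q$. In both cases $\mu'\ge\underline\mu(w)=s\nu$.

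The visit times of site $i$ divide $(L_i,R_i]$ into intervals of length at least $1/J$ on which its features are constant. At most $s$ of the features are nonzero. So \eqref{eq:rel} gives
\[
|\tilde\mu-\mu'|\le5\kappa(\mu'+s\nu)\le10\kappa\mu'\le\mu'/2 .
\]
If $\mu'>14\log Q$, then both $\mu$ and $\tilde\mu$ exceed $7\log Q$. Both $\alpha_i$ and $z_i$ then lie in $(0,Q^{-5}]$, and we are done.

Otherwise $\mu'=\mu$. Both $\mu$ and $\tilde\mu$ are at most $21\log Q$, and $|\log(\tilde\mu/\mu)|\le20\kappa$. Since
\[
\Big|\frac{d\log\alpha(u)}{d\log u}\Big|=\frac u{1-e^{-u}}\le1+u,
\]
we obtain $|\log\alpha(\tilde\mu)-\log\alpha_i|\le440\kappa\log Q\le\eta/2$. By Lemma~\ref{lem:opt}(i), $\alpha(\tilde\mu)\le2Q^2$. Thus $z_i=\alpha(\tilde\mu)$ and $|\alpha_i-z_i|\le(e^{\eta/2}-1)z_i\le\eta z_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $W_j(t)=\int_0^tw_j$. We use the following observation twice. Suppose that $c_1<\dots<c_k$ and that no three consecutive points $(c_a,W_j(c_a))$ are collinear. Then a step function $w_j$ has a knot in each interval $(c_{a-1},c_{a+1})$, and so it has at least $\lfloor(k-1)/2\rfloor$ knots. The bounds on $s$, $Q$ and $Z$ can be read off from the constructions.

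(i) Let $n=2k$, $c_a=\frac12+\frac a{4k}$ and $\chi_a=\alpha(4c_a^2)\in(\frac19,1)$. For each $a=1,\dots,k$ create two sites. One has $x_{i1}\equiv1$ and is hacked in $(0,c_a]$. The other has $x_{i1}=\chi_a\one_{[0,c_a]}$ and is clean at time $1$. With $u_a=W_0(c_a)+W_1(c_a)$, the objective is
\[
\sum_a\{\phi(u_a)+\chi_au_a\}+\sum_a\{W_0(1)-\chi_aW_0(c_a)\}.
\]
The first sum is minimized exactly when $u_a=4c_a^2$ for all $a$. The second is minimized exactly when $W_0\equiv0$. The pair $w_0=0$, $w_1(t)=8t$ achieves both and is feasible in both models. Every solution therefore has $W_1(c_a)=4c_a^2$ for all $a$, and the observation gives at least $n/4-1$ knots.

(ii) Let $c_a=\frac14+\frac a{2k}$ for $a=1,\dots,k$. Put
\[
y_a=c_a^2\log2\quad\text{(monotone)},\qquad y_a=c_a\log2+\frac{(-1)^a}{10k}\quad\text{(standard)}.
\]
The numbers $q_a=2(1-e^{-y_a})$ are bounded away from $0$ and $1$. Let $N$ be an integer to be chosen. For each $j\ge1$ and each $a$, create $2N$ static sites whose only nonzero features are $x_{i0}=x_{ij}=1$:
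\begin{itemize}
\item $N$ sites that are clean at time $1$,
\item $\lfloor Nq_a\rfloor$ sites that are hacked in $(0,c_a]$, and
\item $N-\lfloor Nq_a\rfloor$ sites that are hacked in $(c_a,1]$.
\end{itemize}
Add $N$ sites that have only feature $0$ and are clean at time $1$. Then $n=(2dk+1)N$.

There are $3dk+1$ classes of identical sites. By Hoeffding's inequality, with probability at least $1-1/(dk)$, the number selected from every class is within $\sqrt{2N\log(dk)}$ of its mean. We work on this event. Put $\theta=\sqrt{\log(dk)/N}$. Our choice of $N$ will make $\theta$ small in terms of $p$, so every class is represented in $S$.

The likelihood of the last class is maximal exactly when $W_0(1)=0$. For $j\ge1$ let $F_j=1-e^{-W_0-W_j}$. The likelihood of the sites with feature $j$ is a product of binomial likelihoods in the parameters $F_j(1)$ and $F_j(c_a)/F_j(1)$, $a=1,\dots,k$. Without constraints, it is maximal exactly at the empirical frequencies, which are $\frac12+O_p(\theta)$ and $q_a+O_p(\theta)$. Here $O_p$ denotes a constant depending on $p$. Together with $W_0\equiv0$, these frequencies prescribe values
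\begin{equation}\label{eq:interp}
W_j(0)=0,\qquad W_j(c_a)=y_a+O_p(\theta),\qquad W_j(1)=\log2+O_p(\theta).
\end{equation}
The error terms change the slopes of the linear interpolant by $O_p(k\theta)$.

In the monotone case, the unperturbed slopes are at least $\frac14\log2$ and increase by at least $(\log2)/k$ at each $c_a$. Take $N=\lceil Ck^4\log(dk)\rceil$ with $C=C(p)$ large. The perturbed slopes are then positive and strictly increasing.

In the standard case, the unperturbed slopes are at least $\log2-\frac25>0$. Between $c_1$ and $c_k$ they alternate between $\log2+\frac25$ and $\log2-\frac25$. Take $N=\lceil Ck^2\log(dk)\rceil$. The perturbed slopes are then positive, and consecutive slopes between $c_1$ and $c_k$ differ.

In either case, $w_0=0$ together with the slopes of the interpolants is feasible and maximizes every factor of the likelihood. So the problem is solvable, and every solution takes the values \eqref{eq:interp}. The observation then gives at least $d\lfloor(k-1)/2\rfloor\ge dk/4$ knots.
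\end{proof}

\end{document}
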